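# Capacity Prices Limit Parallel Policy Simulation in Supply Chain RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Picard iteration simulates a fulfillment policy on $J$ nodes with a speedup of order $M/J$ from batches of $M$ policy evaluations. This guarantee, due to Farias et al., requires the policy to ignore how much capacity a node has left, as long as some is left. We weaken that requirement to ordinary monotonicity: more capacity or inventory at the chosen node does not change the choice. We then determine the best worst-case speedup of *any* black-box simulator. For fixed $J\ge2$, at most $L\ge2$ orders per product and long enough horizons, it is $\max\{M^{1/d}/L,\ M^{1/(2d)}\}$ up to logarithmic factors. Here $d=2$ if the other two assumptions of Farias et al. are kept, and $d=J$ if their consistency assumption is dropped. The lower bound holds even for estimating the average reward to a small constant accuracy. In particular, two nodes and two orders per product can force $\tilde\Omega(\sqrt T)$ batches of size $T$ on a horizon of $T$ orders. The proof turns unit inventories into the registers of a computer. It also shows that simulating one explicit policy, greedy with a linear capacity price, is P-complete on two nodes.

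## 1. Introduction

In Fulfillment Optimization (FO), a policy assigns each of $T$ arriving orders to one of $J$ nodes. An assignment uses a unit of the product's inventory and a unit of the node's capacity. Training such a policy requires many simulated trajectories, and evaluating the policy is the expensive part of each one.

Farias et al. (2025) showed that these evaluations can be batched within a single trajectory. Under three assumptions on the policy, their Picard iteration reaches the correct trajectory in $J+1$ iterations, whatever the horizon. The third assumption rules out *capacity prices*, which make a node less attractive as it fills up. Such prices are a standard tool, and they appear in the dual policies that Farias et al. train. Their Appendix A.4 reports that a capacity price barely slows Picard iteration on their test instances.

We ask whether the guarantee extends to these policies, for Picard iteration or for any other method.

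### 1.1. A Bad Example for Picard Falls Short

It is easy to defeat Picard iteration itself. Take one node with ample stock and capacity, and accept order $t$ exactly when fewer than $t/2$ orders have been accepted so far. Give each order its own process and start from the empty cache. After iteration $2k$ the cache accepts orders $1,3,\dots,2k-1$. After iteration $2k+1$ it also accepts every order from $2k+1$ on. Convergence therefore takes $T$ iterations.

Yet this instance is easy. Each order has a capacity threshold, and $T$ simultaneous binary searches find all the thresholds in $O(\log T)$ batches. A limit on the speedup must hold against every way of choosing the states at which the policy is evaluated.

### 1.2. This paper: the optimal speedup

We keep Assumption 1 of Farias et al. (Inventory Independence) and replace their Assumption 3 by the weaker Assumption 3′, which allows capacity prices. We treat the problem both with and without their Assumption 2 (Consistency). For fixed $J\ge2$, two orders per product and $M\le T$, the worst-case picture is as follows. Tildes hide logarithmic factors.

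| Assumptions | Best speedup | Batches when $M=T$ | Source |
|---|---|---|---|
| 1, 2, 3 | $\Theta(M)$ | $O(1)$ | Farias et al. |
| 1, 2, 3′ | $\tilde\Theta(M^{1/2})$ | $\tilde\Theta(T^{1/2})$ | this paper |
| 1, 3′ | $\tilde\Theta(M^{1/J})$ | $\tilde\Theta(T^{1-1/J})$ | this paper |

*Lower bound:* In the hard instances behind the last two rows, no node ever runs out of capacity. The policy uses a known linear price plus a hidden, order-dependent surcharge of size $O(1/T)$. Even the average reward cannot be estimated faster than the table allows. Without Consistency, and with $J\ge\log M$ nodes, the speedup is $O(\log^2M)$.

*Matching algorithm:* A search for capacity thresholds over short windows attains the bound. For fixed $J$, the upper and lower bounds agree up to logarithmic factors for every number $L\ge2$ of orders per product.

*Hardness for a known policy:* With no surcharge at all, exact simulation on two nodes is P-complete.

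These results are worst case over order sequences, and their constants are not optimized. They do not contradict the experiments of Farias et al. They show that an explanation of those experiments must use more than monotonicity of the prices.

### 1.3. Related literature

*Fulfillment simulation:* The closest work is Farias et al. (2025), whose model we use. He et al. (2026) describe an industrial simulator that vectorizes orders and schedules those that compete for stock. Bid prices are analyzed by Talluri and van Ryzin (1998), and prices that depend on time and remaining capacity by Topaloglu (2009). We know of no published lower bound for simulating FO policies that applies to all algorithms.

*Parallel-in-time computation:* Evaluating future steps from many candidate states, as our algorithm does, goes back to Nievergelt (1964). Kung (1976) limits the parallel speedup of nonlinear rational recurrences. Gonzalez et al. (2025) show that chaotic dynamics make the objective of parallel Newton methods ill-conditioned. Anari et al. (2024) bound the number of oracle rounds needed for sampling. These results do not cover monotone allocation policies.

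*Embedding computation:* We reduce from pointer chasing (Papadimitriou and Sipser, 1984; Nisan and Wigderson, 1993), and Lemma 3.5 is a standard type of query bound for it. Gamarnik (2002) embeds counter machines in queueing systems. Mayr and Subramanian (1992) identify the ability to copy a value as central to P-completeness. Our contribution is to obtain copying and table look-up from monotone prices and unit inventories.

## 2. Model and algorithm

A state is $s=(x,c)$, where $x_{ij}$ is the inventory of product $i$ at node $j$ and $c_j$ is the remaining capacity of node $j$. Order $\omega_t$ specifies its time $t$, a product $i$ and rewards $r_1,\dots,r_J$. A policy $\pi(s,\omega_t)$ picks either a node $j$ with $x_{ij},c_j>0$, or action $0$. Picking $j$ earns $r_j$ and lowers $x_{ij}$ and $c_j$ by one. Action $0$ earns nothing and changes nothing. Each product is ordered at most $L$ times.

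States are integer vectors with $0\le s\le s_1$, where $s_1$ is the initial state. Allowing other states would not affect our lower bounds, since the hard policies extend to them by rounding down and truncating at $s_1$. Logarithms are base 2.

**Assumption 1 (Inventory Independence):** The decision depends on $x$ only through the inventories of the ordered product.

**Assumption 2 (Consistency):** If the decision is $a$, then changing the inventory and capacity of one node $j\ne a$ leaves the decision in $\{a,j\}$.

**Assumption 3 (Monotonicity):** A decision to use a node is unchanged by adding inventory at that node, or by adding capacity at *any* node whose capacity is positive.

**Assumption 3′ (Weak Monotonicity):** A decision to use a node is unchanged by adding inventory or capacity at *that* node.

A *simulator* knows $s_1$ and all the orders, and has black-box access to $\pi$. In each *round* it chooses up to $M$ pairs $(s,t)$ and receives the values $\pi(s,\omega_t)$. It may randomize, and all other computation is free. A simulator that uses $R$ rounds has *speedup* $T/R$.

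Picard iteration is such a simulator. Farias et al. prove that under Assumptions 1–3, with orders partitioned by product, it converges in at most $|\mathcal Q_T|+1$ iterations. Here $\mathcal Q_T$ is the set of nodes that exhaust their capacity. With a balanced partition this gives $O(J(T/M+L))$ rounds.

From now on we impose Assumptions 1 and 3′. Let $d=2$ if Assumption 2 is also imposed, let $d=J$ otherwise, and put

$$\Lambda=\max\{M^{1/d}/L,\ M^{1/(2d)}\}.$$

**Algorithm 1: Threshold search.** Let $w=\lfloor\Lambda/J\rfloor$. If $w=0$, simulate sequentially. Otherwise process the orders in windows of length $w$, as follows.

1. For each order in the window, list the values that each capacity, and each inventory of its product, could take when it arrives.
2. For each order and node $j$, and each listed setting of the coordinates other than $c_j$, find by binary search the least listed $c_j$ at which $j$ is chosen. Run all searches in parallel. Under Assumption 2, do this only for each pair of nodes, with all other nodes emptied.
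3. Replay the window using the thresholds found.

**Proposition 2.1.** *Let $J,M\ge2$. Under Assumptions 1 and 3′, and Assumption 2 when the pairwise searches are used, Algorithm 1 returns the exact trajectory in $O((1+JT/\Lambda)\log M)$ rounds.*

The proof is in Appendix A.1. The next section shows that this simple method is close to optimal.

## 3. Lower Bounds for Fulfillment Optimization

**Theorem 3.1.** *There are absolute constants $K,\varepsilon>0$ with the following property. Let $J,L\ge2$, $M\ge4$ and $T\ge Kd^2\Lambda\log M$. Suppose that a simulator estimates the total reward within $\varepsilon T$, with probability at least $2/3$, on every instance with these parameters and rewards in $[0,1]$, for every policy satisfying the imposed assumptions. Then it uses*

$$\Omega\!\left(\frac{T}{d^2\Lambda\log M}\right)$$

*rounds in the worst case.*

**Speedup:** For such horizons, the best speedup lies between $\Omega(\Lambda/(J\log M))$ and $O(d^2\Lambda\log M)$. Under Consistency and for fixed $J$, it falls from $\tilde\Theta(M^{1/2})$ at $L=2$ to $\tilde\Theta(M^{1/4})$ once $L\ge M^{1/4}$.

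### 3.1. Proof of special case

We first treat $L=2$. In this subsection $d$ may be any integer with $2\le d\le\min\{J,\log M\}$. Every node starts with capacity $C=T+1$, so none runs out. The policy gives node $j$ the score $r_j-\mu_j$, where

$$\mu_j=\gamma\,(C-c_j)+\gamma\,\mathbf 1\{j=2\}\,g(c_2,\dots,c_d,\omega),\qquad g\in\{0,1\}.\tag{1}$$

Action $0$ has score zero. The policy picks the feasible action with the highest score, breaking ties toward the smallest index. Only the surcharge $g$ is hidden.

Every such policy satisfies Assumption 1. It also satisfies Assumption 3′:

- Inventory affects no score.
- A unit of capacity at a chosen node $j\ne2$ raises its score by $\gamma$, and raises no other score by more than $\gamma$.
- A unit of capacity at node 2 does not lower its score, and leaves the other scores unchanged.

If $d=2$, the score and feasibility of each node depend only on that node's own state, so Assumption 2 holds as well.

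**Theorem 3.2.** *There are absolute constants $K,\varepsilon>0$ with the following property. Let $2\le d\le\min\{J,\log M\}$, $T\ge KdM^{1/d}\log M$ and $0<\gamma\le\varepsilon/T$. There is an instance with inventories in $\{0,1\}$, rewards in $[0,1]$ and at most two orders per product, and a distribution over policies (1), on which estimating the total reward within $\varepsilon T$ with probability $2/3$ takes $\Omega(T/(dM^{1/d}\log M))$ rounds.*

**Orders:** We use three kinds of order. Rewards not mentioned are zero, and a node with reward zero is never chosen.

- A *threshold order* at $j$ with level $\theta\in[1,C]$ has $r_j=\gamma(C-\theta)$. Provided $j$ has stock, it is fulfilled exactly when $c_j>\theta$.
- A *comparison order* between $j$ and $k$ with integer level $\theta$ is for a new product with one unit at each of these nodes. Its rewards satisfy $\min\{r_j,r_k\}=3\gamma C$ and $r_k-r_j=\gamma(\theta+\frac12)$. It goes to $j$ if $c_j-c_k>\theta$, and to $k$ otherwise.
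- A *repeat order* is the second order for a product that has at most one unit left. It has reward $3\gamma C$ at every node, so it takes that unit if there is one.

The surcharge is zero except on certain *marked* comparison orders between nodes 1 and 2. A marked order goes to node 1 exactly when $c_1-c_2+g>\theta$.

**Signals and registers:** Call a quantity *public* if it does not depend on $g$. The order sequence will be public. We write $c=b+y$, where $b$ is a public *baseline* and $y$ is the *signal*. Initially $y=0$. Redefining $b$ adds any public constant to $y$ at no cost.

A *register* of size $B$ at node $j$ is a set of $2B$ products, each stocked with a single unit at $j$ and ordered once so far. It *holds* the value $v$ if $B+v$ of these units have been sold. Two operations move values between the signal and registers.

- *Store* applies when $|y_j|\le B$. Issue $2B$ threshold orders at $j$ with level $b_j-B$, for new products with one unit at $j$. Exactly $B+y_j$ are fulfilled, so the new register holds $y_j$. Lower $b_j$ by $B$. The signal at $j$ is now zero.
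- *Load* issues a repeat order for each product of a register holding $v$. Exactly $B-v$ are fulfilled. Lower $b_j$ by $B$. The signal at $j$ has increased by $v$, and the register is used up.

A Load followed by a Store changes the size of a register. The routines in the next two lemmas start and end with zero signal. They *preserve* their operands, in the sense that each operand is again held in a register at the end.

**Lemma 3.3 (Arithmetic).** *Let registers of size $B$ hold $v$ and $v'$. With $O(B)$ unmarked orders, we can create at any node a register of size $B$ holding any one of $v$, $-v$, $\lfloor v/2\rfloor$, $v+v'$ or a public constant. The operands and the result must have absolute value less than $B$.*

**Lemma 3.4 (Look-up).** *Let $G:\{0,\dots,w-1\}^d\to\{0,1\}$ be a hidden table, and let registers of size $8w$ hold the coordinates of an address $p$. With $O(dw)$ orders we can create a register holding $G(p)$. Each evaluation of the policy on these orders, at any state, depends on at most one entry of $G$, whose position is determined by the query.*

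**Lemma 3.5 (Pointer chasing).** *Let $\sigma_1,\dots,\sigma_N$ be independent uniform permutations of a set of bit strings $\{0,1\}^h$ of size $W\ge\max\{M,2\}$. Fix $z_0$ and put $z_n=\sigma_n(z_{n-1})$. An algorithm that reads $M$ entries $\sigma_n(z)$ per round, and finds the last bit of $z_N$ with probability $2/3$, uses at least $N/117$ rounds.*

**Proof of Theorem 3.2:** Let $w$ be the least power of two with $w^d\ge M$. Then $w<2M^{1/d}$, and an address in $\{0,\dots,w-1\}^d$ has $h\le\log M+d\le2\log M$ bits.

The instance begins with $N$ stages, and stage $n$ replaces the address $z_{n-1}$ by $\sigma_n(z_{n-1})$. Each of the $h$ output bits of $\sigma_n$ is a table, which we read using Lemma 3.4. We assemble the new coordinates from these bits by repeated doubling and adding, using Lemma 3.3. A stage takes $O(dw\log M)$ orders, as does setting up $z_0$. So the first $T/2$ orders accommodate

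$$N=\Omega\big(T/(dM^{1/d}\log M)\big)$$

stages. At their end, a register holds the last bit $\chi$ of $z_N$.

Next we amplify $\chi$. For $i=0,1,\dots$, resize the register holding $2^i\chi$ to size $2^{i+2}$ and add it to itself. Stop at the value $V\chi$, where $V$ is a power of two, and resize to size $V$. Load this register, giving these last repeat orders reward $1$. Exactly $V(1-\chi)$ of them are fulfilled.

The amplification takes $O(w+V)$ orders. For large $K$ we can therefore take $V\ge\kappa T$, where $\kappa>0$ is an absolute constant. Pad the instance to $T$ orders using products with no stock.

All levels in the construction are $O(T)$. Hence every other reward is at most $K_0\gamma T\le K_0\varepsilon$, for an absolute constant $K_0$. The total reward lies between $V(1-\chi)$ and $V(1-\chi)+K_0\varepsilon T$. For small $\varepsilon$, all rewards lie in $[0,1]$, and an estimate within $\varepsilon T$ determines $\chi$.

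Each policy evaluation can be answered by reading at most one entry of one permutation. Lemma 3.5 now gives the bound. ∎

We prove Lemmas 3.3 and 3.4 next, and Lemma 3.5 in Appendix A.2.

**Proof of Lemma 3.3:** For a constant, shift the baseline and Store. To add two registers at the same node, Load both and Store. The difficulty is that Load destroys a register, so we must be able to copy.

Let a register at $j$ hold $v$. Take a node $k\ne j$ and put $m=\lfloor v/2\rfloor$. Run the following routine.

| Step | $(y_j,y_k)$ afterwards | New registers |
|---|---|---|
| 1. Load the register | $(v,\ 0)$ | |
| 2. Issue $2B$ comparison orders between $j$ and $k$ with level $b_j-b_k$, then lower $b_j,b_k$ by $B$ | $(v-m,\ m)$ | |
| 3. Store at $k$ | $(v-m,\ 0)$ | $m$ at $k$ |
| 4. Repeat the orders of Step 2, then lower $b_j,b_k$ by $B$ | $(v,\ -m)$ | |
| 5. Store at $k$ and at $j$ | $(0,\ 0)$ | $-m$ at $k$, and $v$ at $j$ |

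During Step 2, each order lowers $y_j-y_k$ by one if it is positive, and raises it by one otherwise. Since $|v|\le B$, the difference reaches $\{0,1\}$ and stays there. After $2B$ orders it has the parity of $v$, so it equals $v-2m$. Thus $B+m$ orders went to $j$ and $B-m$ went to $k$, which gives the signal shown.

In Step 4, each product has one unit left, at the node its first order did not use. So $B-m$ orders go to $j$ and $B+m$ go to $k$. This changes the signal by $(m,-m)$, as shown.

The routine has restored $v$ and produced $\pm\lfloor v/2\rfloor$ at $k$. Run it a second time, adding $1$ to $y_j$ after Step 1 and subtracting $1$ before Step 5. This is allowed because $|v+1|\le B$, and it produces $\pm\lfloor(v+1)/2\rfloor$ at $k$. Since

$$\lfloor v/2\rfloor+\lfloor(v+1)/2\rfloor=v,$$

adding registers at $k$ gives both $v$ and $-v$.

To place a result at $j$ itself, compute it at $k$ and copy it back. To form $v+v'$, first copy both operands to the target node. ∎

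**Proof of Lemma 3.4:** Using Lemma 3.3, create and then Load registers so that

$$y_1=5p_1+p_2,\qquad y_j=p_j\quad(2\le j\le d).$$

Keep the baseline fixed and issue marked orders $\tau=0,\dots,w-1$. Order $\tau$ has level and surcharge

$$\theta_\tau=b_1-b_2+4\tau,\qquad g=G(\tau,\ c_2-b_2,\dots,c_d-b_d),$$

with $g=0$ when the argument is out of range. Each evaluation reads at most one entry of $G$, as required.

Suppose that $n$ of the marked orders before $\tau$ went to node 2. Then order $\tau$ sees

$$c_1-c_2-\theta_\tau=5(p_1-\tau)+2n.\tag{2}$$

There are three cases.

- For $\tau<p_1$, expression (2) is positive, so the order goes to node 1.
- For $\tau=p_1$, we have $n=0$ and (2) is zero. The capacities $c_2,\dots,c_d$ have not moved, so $g=G(p)$. The order goes to node 1 exactly when $G(p)=1$.
- For $\tau>p_1$, we have $n\le\tau-p_1$, so (2) is negative. The order goes to node 2 whatever the value of $g$.

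Exactly $p_1+G(p)$ orders go to node 1, which leaves $y_1=4p_1+p_2-G(p)$. All signals have absolute value below $8w$. Store at nodes $1,\dots,d$, and never use the new registers at nodes $2,\dots,d$ again. Lemma 3.3 recovers $G(p)$ by subtracting the value stored at node 1 from $4p_1+p_2$. ∎

**Stronger access does not help:** The proof is unchanged if an evaluation returns all $J$ scores. It also allows free access to the policy with $g=0$, whose prices are within $\gamma$ of the true ones. A warm start from that policy therefore does not avoid the bound.

**Prices that depend only on the state:** Given one more node, and without Assumption 2, we can remove $\omega$ from (1). Send one order, for a new product stocked only there, to node $d+1$ just before and just after each marked order. The capacity $c_{d+1}$ then identifies the marked orders, so $g$ can be a function of $c_2,\dots,c_{d+1}$ alone. The check of Assumption 3′ is unchanged. This policy has the form of the dual policies in Section 4.2 of Farias et al.

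### 3.2. The general setting

When a product has many orders, its inventory levels can carry further digits of the address. A look-up of the same length then hides a larger table.

**Lemma 3.6.** *Let $\ell$ divide $w$. Lemma 3.4 extends to tables on $\{0,\dots,w-1\}^d\times\{0,\dots,\ell-1\}^d$, still with $O(dw)$ orders. It uses larger inventories, inventory-dependent prices, and at most $(d+1)\ell$ orders per product. The policy satisfies Assumptions 1 and 3′, and also Assumption 2 if $d=2$.*

The table now has $(w\ell)^d$ entries, with $\ell$ limited by $L/(d+1)$ and by $w$. Making it as large as one batch gives the two terms of $\Lambda$. Appendix A.3 proves the lemma and deduces Theorem 3.1.

## 4. Hardness beyond the Black-Box Model

So far the simulator has had to discover a hidden surcharge. Lemma 3.3 uses no surcharge, however, so it also applies when the policy is fully known.

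**Theorem 4.1.** *Consider policy (1) with $g=0$ and $\gamma=1$, which maximizes reward minus the number of orders already assigned to the node. Given an instance with two nodes, rational rewards, inventories in $\{0,1\}$ and at most two orders per product, deciding whether the last order is fulfilled is P-complete under logarithmic-space reductions.*

**Proof:** Sequential simulation puts the problem in P. For hardness, we use the fact that evaluating a topologically ordered circuit of NAND gates is P-complete (Ladner, 1975; Greenlaw et al., 1995).

Keep the value of each input and gate in a register of size 4 at node 1. For bits $v,v'$,

$$\mathrm{NAND}(v,v')=1-\lfloor(v+v')/2\rfloor.$$

By Lemma 3.3, each gate is a fixed sequence of $O(1)$ orders that preserves its operands. At the end, Load the output and issue a threshold order at node 1 with level $b_1$, for a new product stocked there. It is fulfilled exactly when the circuit outputs 1.

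The reduction runs in logarithmic space. Each baseline is the initial capacity plus a sum of constant shifts, one for each earlier input or gate. Each product is named by the input or gate that created it and a constant-size index. The products that currently hold a value are found by scanning for the last step that created or used that value. ∎

Unless $\mathrm{NC}=\mathrm P$, polynomially many processors cannot simulate this policy in polylogarithmic time. The second order for each product is essential. With one order per product, the two capacities are the only state to be carried forward, and logarithmic space suffices.

## 5. Future Work

**Random arrivals:** Our instances schedule the two orders of each product carefully. It is open whether a random arrival order restores a near-linear speedup under Assumptions 1, 2 and 3′. A positive answer would help explain the robustness that Farias et al. observe.

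**Remaining factors:** The upper and lower bounds on the speedup differ by a factor of $O(Jd^2\log^2M)$. We have not determined the exact dependence on $J$ or the exact power of the logarithm.

## A. Appendix

### A.1. Proof of Proposition 2.1

If $w=0$, sequential simulation takes $T\le JT/\Lambda$ rounds. Otherwise $w\ge\Lambda/(2J)$. Put $m=\min\{L,w\}$. The definition of $\Lambda$ gives

$$Jwm\le\Lambda\min\{L,\Lambda\}\le M^{1/d}.$$

The state at the start of a window is known. When a given order of the window arrives, each capacity has at most $w$ possible values, and each inventory of its product has at most $m$. By Assumption 1, no other coordinate matters. By Assumption 3′, once the other coordinates are fixed, the values of $c_j$ at which $j$ is chosen form an upper interval. Binary search finds this interval in $\lceil\log(w+1)\rceil$ rounds.

Without Assumption 2, there are at most $w\cdot J\cdot w^{J-1}m^J\le(Jwm)^J\le M$ searches. They determine the decision at every listed state, the decision being $0$ where no node is chosen.

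With Assumption 2, let $s^{jk}$ denote $s$ with the capacity and the ordered product's inventory set to zero at all nodes other than $j$ and $k$. We claim that

$$\pi(s,\omega)=j\iff\pi(s^{jk},\omega)=j\ \text{ for all }k\ne j.$$

An emptied node is infeasible, so by Assumption 2, emptying a node that is not chosen preserves the decision. This proves the forward direction. Conversely, suppose $\pi(s,\omega)=a\ne j$. Take $k=a$ if $a\ne0$, and any $k\ne j$ otherwise. Then $\pi(s^{jk},\omega)=a\ne j$, which proves the claim. The pairwise searches therefore determine every decision, and there are at most $w\cdot J^2\cdot wm^2\le M$ of them.

In both cases the total number of rounds is at most $\lceil T/w\rceil\lceil\log(w+1)\rceil$. ∎

### A.2. Proof of Lemma 3.5

By averaging, we may assume that the algorithm is deterministic. Let it use $R$ rounds. After each round, we *open* every permutation of which more than $W/10$ entries have been queried, revealing it entirely. At most $10RM/W$ permutations are opened. Conditional on everything revealed, the permutations are independent, and each is uniform among those that agree with its revealed entries.

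The *frontier* is the least $f$ for which the entry $\sigma_f(z_{f-1})$ has not been revealed. It is determined by the revealed entries. If it exists, $\sigma_f$ is unopened, so $z_f$ is conditionally uniform on at least $0.9W$ values. The later permutations are bijections independent of $\sigma_f$. Hence, for every $n\ge f$ and every set $A$ determined by the revealed entries,

$$\Pr[z_n\in A\mid\text{revealed entries}]\le\frac{|A|}{0.9\,W}.\tag{3}$$

Call a query for $\sigma_n(z)$ *lucky* if $z=z_{n-1}$ and $n$ is strictly beyond the frontier at the start of its round. By (3), the expected number of lucky queries is at most $2RM/W$.

Suppose there is no frontier at the end. Consider an unopened $\sigma_n$ and the first round in which $\sigma_n(z_{n-1})$ was queried. Either $n$ was the frontier at the start of that round, or the query was lucky. So $N$ is at most $R$, plus the number of opened permutations, plus the number of lucky queries. By Markov's inequality, this happens with probability at most

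$$\frac{R+12RM/W}{N}\le\frac{13R}{N}.$$

If a frontier remains, (3) shows that the algorithm's guess for the last bit is correct with conditional probability at most $5/9$. Thus $2/3\le5/9+13R/N$, which gives $R\ge N/117$. ∎

### A.3. Proof of Theorem 3.1

If $d>\log M$, then $d\ge3$ and Assumption 2 is not imposed. Apply Theorem 3.2 with $\lfloor\log M\rfloor$ in place of $d$. This gives $\Omega(T/\log^2M)$ rounds, which implies the claim.

If $L\le d\le\log M$, apply Theorem 3.2 and use $M^{1/d}\le L\Lambda\le d\Lambda$.

In the remaining case, $L\ge d+1$ and $d\le\log M$. Let $\ell$ be the largest power of two with

$$\ell\le\min\{L/(d+1),\ M^{1/(2d)}\},$$

and let $w$ be the least power of two with $w\ell\ge M^{1/d}$. Then

$$\ell\le w\le4(d+1)\Lambda,\qquad M\le(w\ell)^d\le2^dM.$$

Repeat the proof of Theorem 3.2 with Lemma 3.6 in place of Lemma 3.4. Addresses still have at most $2\log M$ bits, so a stage takes $O(dw\log M)=O(d^2\Lambda\log M)$ orders. No product has more than $L$ orders. For large enough $K$, the stated bound follows. ∎

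#### A.3.1. Proof of Lemma 3.6

Let the address be $(p,q)$. We use $w/\ell$ new *bulk products*, each stocked with $2\ell$ units at every node $j\le d$. For a bulk product $i$, write $u_j=2\ell-x_{ij}$ for the number of units sold at $j$.

*Preparation.* Copy each $q_j$ to a register of size $\ell$ at node $j$. Then do the following for every bulk product and every $j\le d$. Load a copy of that register, and issue $\ell$ threshold orders for the bulk product at $j$ with level $b_j$. Exactly $q_j$ are fulfilled, so $u_j=q_j$ and the signal returns to zero. The preparation takes $O(dw)$ orders in all.

*Look-up.* Create and Load registers so that

$$y_1=5p_1+p_2+q_1-q_2,\qquad y_j=p_j\quad(2\le j\le d).$$

Issue marked orders $\tau=0,\dots,w-1$, using each bulk product for $\ell$ consecutive orders. With $\rho=\tau\bmod\ell$, order $\tau$ has the rewards of a comparison order with level

$$\theta_\tau=b_1-b_2+4\tau-\rho.$$

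On these orders, nodes $j=1,2$ carry the additional price $\gamma u_j$, and the surcharge is

$$g=G(\tau,\ c_2-b_2,\dots,c_d-b_d;\ u_1-\rho,\ u_2,\dots,u_d),$$

or zero out of range. Each evaluation reads at most one entry of $G$. Each bulk product receives $(d+1)\ell$ orders and never runs out at any node $j\le d$.

The order goes to node 1 exactly when $D_\tau+g>0$, where

$$D_\tau=(c_1-c_2)-(u_1-u_2)-\theta_\tau.$$

Suppose that $n$ earlier marked orders of this look-up went to node 2, and that $n'$ of these were for the current product. Then $u_1-u_2=q_1-q_2+\rho-2n'$, and so

$$D_\tau=5(p_1-\tau)+2n+2n'.$$

For $\tau<p_1$ this is positive. For $\tau=p_1$ it is zero, and $g=G(p,q)$. For $\tau>p_1$ it is at most $-1$, because $n'\le n\le\tau-p_1$. Exactly $p_1+G(p,q)$ orders therefore go to node 1. All signals have absolute value below $8w$, and we recover $G(p,q)$ as in Lemma 3.4.

*Assumptions.* Unmarked orders follow (1) with $g=0$, so they satisfy Assumptions 1, 2 and 3′. Now consider a marked order at any state. The prices of nodes 1 and 2 are below $3\gamma C$, so their scores are positive, and no other score is. The policy thus picks the better feasible node in $\{1,2\}$, or action $0$ if neither is feasible. Assumption 1 is clear.

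A unit of inventory or capacity at node 1 raises its score by $\gamma$, and raises that of node 2 by at most $\gamma$. A unit at node 2 does not lower its score, and leaves that of node 1 unchanged. This gives Assumption 3′.

Finally, let $d=2$. Changing a node outside $\{1,2\}$ has no effect on the decision. If the decision is in $\{1,2\}$ and the other of these two nodes is changed, the chosen node stays feasible, so the decision stays in $\{1,2\}$. If the decision is $0$, changing one node can make only that node feasible. This gives Assumption 2. ∎
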